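# On The Comparison Of Experiments By The Existence Of Admissible Rules

Claude

*Autonomous unpublished manuscript*

*Keywords and Phrases:* Admissible rule, Complete class, Comparison of experiments, Loss unbounded from below, Rejection sampling.

**Abstract.** If the loss is not bounded from below, a change of experiment can destroy every admissible rule. We show that this phenomenon obeys theorems of the same form as Blackwell's theorem on sufficiency. Let nature have finitely many states, let the distributions in each experiment be mutually absolutely continuous, and let the loss vectors form a closed set. Call a problem solvable if every prior with positive masses has a Bayes rule. We give an integral test for solvability and show that solvability implies the complete class and minimax theorems.

Our main theorem states that solvability passes from an experiment $\mathcal E$ to an experiment $\mathcal F$ for every loss if and only if some garbling of $\mathcal E$ agrees with $\mathcal F$ up to bounded factors. This is in turn equivalent to an explicit tail inequality for the likelihood ratios. In every other case, some loss is solvable under $\mathcal E$ and has no admissible rule under $\mathcal F$. The existence of a lower boundary point of the risk set passes from $\mathcal E$ to $\mathcal F$ for every loss if and only if $\mathcal F$ can be drawn exactly from $\mathcal E$ by rejection sampling.

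We evaluate the tail inequality for normal location experiments. For sequential sampling with finite positive Kullback–Leibler numbers, we find a critical cost per observation. Above it the problem is solvable, and below it the risk set has no lower boundary point.

## 1. Introduction and Definitions.

Let $\Omega=\{1,\dots,k\}$, $k\ge2$, be the set of states of nature. A decision problem is specified by an experiment and a loss. By an *experiment* we mean a family $\mathcal E=(P_1,\dots,P_k)$ of mutually absolutely continuous distributions on a standard Borel space $\mathcal X$. We identify an action with its vector of losses $a=(a_1,\dots,a_k)$. A *loss set* is any nonempty closed set $K\subset\mathbb R^k$ of actions.

A *rule* is a Markov kernel $\delta$ from $\mathcal X$ to $K$ such that $E_i|a_i|<\infty$ for all $i$, where $E_i$ denotes expectation in state $i$. Its risk vector is $(E_1a_1,\dots,E_ka_k)$. These vectors form the convex *risk set* $S=S(\mathcal E,K)$. Inequalities between vectors are coordinatewise. Admissible rules and complete classes are defined as in Ferguson (1967).

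**Definition 1.1.** The set $\mathrm{LB}(S)$ of *lower boundary points* consists of the minimal points of the closure $\overline S$. We call $S$ *closed from below* if $\mathrm{LB}(S)\subset S$.

**Definition 1.2.** The *Bayes envelope* at a prior $\pi$ and the *minimax value* are
$$B(\pi)=\inf_{x\in S}\pi\cdot x,\qquad V=\inf_{x\in S}\max_i x_i .$$
A prior is *positive* if all $\pi_i>0$. The problem is *solvable* if every positive prior has a Bayes rule.

Ferguson (1967) proves the complete class and minimax theorems for risk sets that are bounded and closed from below. Chaganty (1986) replaced the lower bound by the condition $\mathrm{LB}(S)\ne\emptyset$. A lower bound on the loss is inherited by the risk under every experiment, but Chaganty's condition is not.

For instance, let $K=\{a:a_1+a_2=0\}$, the lower boundary in his Example 2.3. Without data every rule is admissible. If $P_1(H)>m>P_2(H)$ for some event $H$, the bet $a_2=-a_1=t(1_H-m)$ has negative risk in both states for $t>0$. Letting $t\to\infty$ gives $V=-\infty$, and no rule is admissible.

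The existence of optimal rules therefore limits how informative an experiment can be. The following definitions make that limit precise. Let $\mathcal F=(Q_1,\dots,Q_k)$ be a second experiment, on a space $\mathcal Y$. For a kernel $T$ from $\mathcal X$ to $\mathcal Y$, write $P_iT(H)=\int T(x,H)\,P_i(dx)$.

**Definition 1.3.** $\mathcal E$ is *sufficient for $\mathcal F$ up to bounded factors* if there are a Markov kernel $T$ and a constant $C<\infty$ with
$$C^{-1}Q_i\le P_iT\le CQ_i\qquad\text{for all } i. \tag{1.1}$$

**Definition 1.4.** $\mathcal F$ is *obtained from $\mathcal E$ by selection* if there are a kernel $T$ with $T(x,\mathcal Y)\le1$ and numbers $s_i>0$ such that $P_iT=s_iQ_i$ for all $i$.

Selection is rejection sampling in ignorance of the state. One accepts the observation $x$ with probability $T(x,\mathcal Y)$ and then randomizes. Given acceptance, the output has law exactly $Q_i$.

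Choose finite positive densities $p_i$ of $P_i$ and $q_i$ of $Q_i$, each family with respect to its average. The likelihood ratio vectors
$$\Lambda_i=(p_i/p_j)_{j\ne i},\qquad \Lambda_i'=(q_i/q_j)_{j\ne i}$$
take values in $(0,\infty)^{k-1}$. We write $E_i'$ for expectation under $Q_i$. A set $U$ is *increasing* if $\lambda\in U$ and $\lambda'\ge\lambda$ imply $\lambda'\in U$.

**Definition 1.5.** For $c>0$, *condition $D(c)$* holds if there is a $C<\infty$ such that
$$Q_i(\Lambda_i'\in U)\le C\,P_i(c\Lambda_i\in U) \tag{1.2}$$
for all $i$ and all open increasing sets $U\subset(0,\infty)^{k-1}$.

The condition weakens as $c$ grows. Integration over level sets shows that it implies
$$E_i'\varphi(\Lambda_i')\le C\,E_i\varphi(c\Lambda_i) \tag{1.3}$$
for every nondecreasing lower semicontinuous $\varphi$ with values in $[0,\infty]$.

We shall prove three comparison theorems.

| If $(\mathcal E,K)$ | then $(\mathcal F,K)$ | holds for every $K$ if and only if |
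|---|---|---|
| is solvable | is solvable | $\mathcal E$ is sufficient for $\mathcal F$ up to bounded factors; equivalently, $D(c)$ holds for some $c$ (Theorem 2.7) |
| has $\mathrm{LB}\neq\emptyset$ | is solvable | $D(c)$ holds for every $c$ (Theorem 2.8) |
| has $\mathrm{LB}\neq\emptyset$ | has $\mathrm{LB}\neq\emptyset$ | $\mathcal F$ is obtained from $\mathcal E$ by selection (Theorem 2.11) |

In the first two, the loss enters through the following functions.

**Definition 1.6.** The *gain functions* of $K$ are
$$G_i(\lambda)=\sup\{|a_i|:\ a\in K,\ a_i<0,\ a_j<\lambda_j|a_i|\text{ for all }j\ne i\},$$
where $\lambda\in(0,\infty)^{k-1}$ and $\sup\emptyset=0$.

Thus $G_i(\lambda)$ is the most that can be won in state $i$ while laying odds of less than $\lambda_j$ to one against each other state $j$. It is nondecreasing and lower semicontinuous.

We shall use three known theorems.

**Theorem 1.7** (Fan (1953)). Let $\mathcal T$ be a compact convex set in a Hausdorff topological vector space, and let $\Psi$ be a convex set. If a real function $J(t,\psi)$ is affine in each variable and continuous in $t$, then $\max_t\inf_\psi J=\inf_\psi\max_tJ$.

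**Theorem 1.8** (Strassen (1965); Kamae, Krengel and O'Brien (1977)). Let $\rho,\sigma$ be distributions on $\mathbb R^d$ with $\rho(U)\le\sigma(U)$ for all open increasing $U$. Then there are random vectors $\xi\le\eta$ with laws $\rho$ and $\sigma$.

**Theorem 1.9** (Häusler and Luschgy (2015), Chapter 2). Let $\delta_n$ be Markov kernels from a probability space $(\mathcal X,\mu)$ to a Polish space, and suppose that the laws $\mu\delta_n$ are tight. Then there are a subsequence and a Markov kernel $\delta$ such that, along the subsequence,
$$\iint u(x)h(a)\,\delta_n(x,da)\,\mu(dx)\longrightarrow\iint u(x)h(a)\,\delta(x,da)\,\mu(dx)$$
for all $u\in L^1(\mu)$ and all bounded continuous $h$.

## 2. Main Theorems.

Blackwell (1953) proved that $\mathcal E$ can match the risks of $\mathcal F$ in all bounded problems exactly when $P_iT=Q_i$ for a Markov kernel $T$. The closest result to ours that we know is due to Kim and Obara (2024). Their weighted garblings are the selections for which $s_i$ does not depend on $i$. They characterize this relation by requiring the value of the information in $\mathcal E$ to be at least a fixed fraction of that in $\mathcal F$. Information in selection models was studied by Bayarri and DeGroot (1987).

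These works compare the sizes of risks or of information measures. We compare only the existence of solutions, and losses bounded from below cannot distinguish any two experiments in this respect.

For $k=2$, Mu, Pomatto, Strack and Tamuz (2021) express Blackwell's order as a stochastic order of perturbed log likelihood ratios. Condition $D(c)$ plays a similar part here for every $k$. The uniform integrability argument in Theorem 2.3 adapts an idea of Aumann and Perles (1965). Part (a) of our first lemma uses the argument of Chaganty's Lemma 2.2, and part (b) is standard.

**Lemma 2.1.** Let $S\subset\mathbb R^k$ be nonempty and convex.

(a) $\mathrm{LB}(S)\neq\emptyset$ if and only if $B(\pi)>-\infty$ for some positive prior $\pi$.

(b) $V=\max_\pi B(\pi)$.

**Proof.** (a) Suppose that $\pi$ is positive and $B(\pi)$ is finite. For $x\in S$ the set $\{y\in\overline S:y\le x\}$ is compact. A minimizer of $\sum y_i$ on it lies in $\mathrm{LB}(S)$.

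Conversely, let $z\in\mathrm{LB}(S)$, let $W$ be the closure of $S+[0,\infty)^k$, and let $e_i$ be the $i$th unit vector. Suppose that $z-e_i\in W$. Then there are $y^n\in S$ with $y^n\le z-e_i+o(1)$. For large $n$, the segment from $z$ to $y^n$ contains a point $w^n\in\overline S$ at distance $1/2$ from $z$, and $w^n\le z+o(1)$. A limit point of the $w^n$ contradicts the minimality of $z$.

Hence $z-e_i\notin W$, and some vector $\pi^i$ satisfies $\inf_{y\in W}\pi^i\cdot y>\pi^i\cdot(z-e_i)$. We have $\pi^i\ge0$ because $W$ is increasing, and $\pi^i_i>0$ because $z\in W$. Normalizing $\sum_i\pi^i$ gives the required prior.

(b) Always $B(\pi)\le V$. If $V$ is finite, separate $S$ from the open convex set $\{y:\max_iy_i<V\}$. The normal vector is nonnegative and yields a prior with $B(\pi)\ge V$. ∎

**Lemma 2.2.** (a) If a prior satisfies $2c(1-\pi_i)\le\pi_i$ for some $c>0$, and $E_iG_i(c\Lambda_i)=\infty$, then $B(\pi)=-\infty$.

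(b) For every rule, every $c>0$ and every $m\ge0$,
$$E_i(a_i^--m)^+\le E_i\big(G_i(c\Lambda_i)-m\big)^++\frac1c\sum_{j\ne i}E_ja_j^+ . \tag{2.1}$$

**Proof.** (a) Let $\mu$ be the average of the $P_j$, and put $h(x)=\inf_{a\in K}\sum_j\pi_jp_j(x)a_j$. Take a dense sequence in $K$, and consider the rule that chooses the best of its first $n$ terms for each $x$. Monotone convergence gives $B(\pi)\le\int h\,d\mu$, where $h^+$ is integrable.

If $a_i<0$ and $a_j<c|a_i|p_i(x)/p_j(x)$ for all $j\ne i$, then
$$\sum_j\pi_jp_j(x)a_j\le-\big(\pi_i-c(1-\pi_i)\big)p_i(x)|a_i|\le-\tfrac12\pi_ip_i(x)|a_i| .$$
Thus $h^-\ge\frac12\pi_ip_iG_i(c\Lambda_i)$, and $\int h\,d\mu=-\infty$.

(b) If $a_i<0$, then either $|a_i|\le G_i(\lambda)$ or $a_j\ge\lambda_j|a_i|$ for some $j\ne i$. Therefore
$$a_i^-\le G_i(\lambda)+\sum_{j\ne i}a_j^+/\lambda_j\qquad\text{for all }a\in K\text{ and all }\lambda. \tag{2.2}$$
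Put $\lambda=c\Lambda_i$ and use $E_i[a_j^+p_j/p_i]=E_ja_j^+$. ∎

In the next theorem, closedness of the risk set from below is a conclusion and need not be assumed.

**Theorem 2.3.** The problem $(\mathcal E,K)$ is solvable if and only if
$$E_iG_i(c\Lambda_i)<\infty\qquad\text{for all } i \text{ and all } c>0. \tag{2.3}$$
In that case $\mathrm{LB}(S)$ is nonempty and consists of the risk vectors of the admissible rules. These rules form a minimal complete class, and each of them is Bayes. An admissible minimax rule and a least favorable prior exist.

**Proof.** Given $i$ and $c$, some positive prior satisfies $2c(1-\pi_i)\le\pi_i$. Hence (2.3) is necessary, by Lemma 2.2(a).

Assume (2.3). We first prove the following property.

$(*)$ *If $\pi$ is positive, $x^n\in S$ and $\sup_n\pi\cdot x^n<\infty$, then along a subsequence $\liminf x^n\ge x$ for some $x\in S$.*

For a rule with risk vector $x$, put $A=\sum_jE_ja_j^+$. Inequality (2.1) with $m=0$ gives
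$$\pi\cdot x\ge\big(\min_j\pi_j-c^{-1}\big)A-\sum_i\pi_iE_iG_i(c\Lambda_i).$$
Taking $c$ large, we see that $A$ is bounded along rules $\delta_n$ with risk vectors $x^n$. In (2.1), let $m\to\infty$ and then $c\to\infty$. This shows that $a_i^-$ is uniformly integrable in state $i$ along the $\delta_n$.

In particular $a_j$ is tight in state $j$. The average $\mu$ of the $P_i$ is absolutely continuous with respect to each $P_j$, so the laws $\mu\delta_n$ are tight. Let $\delta$ be the limit given by Theorem 1.9. Taking $u=p_i$ shows that the law of $a$ converges weakly in each state. Hence $E_ia_i^-$ converges to its value under $\delta$, and $E_ia_i^+$ under $\delta$ is at most its lower limit. So $\delta$ is a rule, and $(*)$ holds.

Applied to minimizing sequences, $(*)$ gives a Bayes rule for each positive prior, and also a minimax rule. For $y\in\overline S$, it shows that $\{x\in S:x\le y\}$ is nonempty and that $\sum x_i$ attains its minimum there. Thus every point of $\overline S$ lies above an admissible risk vector.

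It follows that the admissible risk vectors are exactly the points of $\mathrm{LB}(S)$, and that some minimax rule is admissible. It also follows that the admissible rules are complete, hence minimal complete. Lemma 2.1(b) gives a least favorable prior. Applied to $S-x$, whose minimax value is zero when $x$ is admissible, it shows that admissible rules are Bayes. ∎

**Example 2.4.** Let $k=2$. The statistician stakes $t\ge0$ on a state of his choice, wins $t$ if he is right, and loses $te^t$ if he is wrong. Then $G_1(\lambda)=G_2(\lambda)=\log^+\lambda$. The problem is solvable exactly when both Kullback–Leibler numbers of the experiment are finite.

We next convert the tail inequality into a randomization.

**Lemma 2.5.** $\mathcal E$ is sufficient for $\mathcal F$ up to bounded factors if and only if $D(c)$ holds for some $c$. Both hold if $\mathcal F$ is obtained from $\mathcal E$ by selection.

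**Proof.** Assume (1.2), which forces $C\ge1$, and fix $i$. Let $\rho$ be the mixture of the $Q_i$-law of $\Lambda_i'$, with weight $1/C$, and the point mass at the origin. Let $\sigma$ be the $P_i$-law of $c\Lambda_i$. An increasing set that contains the origin has $\sigma$-measure one, and (1.2) covers the other open increasing sets. Theorem 1.8 therefore gives $\xi\le\eta$ with laws $\rho$ and $\sigma$.

Draw $X$ from the conditional distribution of $P_i$ given $c\Lambda_i=\eta$. If $\xi\ne0$, draw $Y$ from that of $Q_i$ given $\Lambda_i'=\xi$. Define
$$T_i(x,H)=\Pr(\xi\ne0,\ Y\in H\mid X=x).$$
Then $P_iT_i=Q_i/C$. On $\{\xi\ne0\}$ we have $(p_j/p_i)(X)\le c\,(q_j/q_i)(Y)$ for $j\ne i$. Consequently
$$P_jT_i(H)=E\Big[\frac{p_j}{p_i}(X);\ \xi\ne0,\ Y\in H\Big]\le\frac cC\,Q_j(H).$$

The average $T$ of $T_1,\dots,T_k$ thus satisfies (1.1) with a new constant. To make it a Markov kernel, distribute the missing mass $1-T(x,\mathcal Y)$ with density proportional to $\min_jq_j$. This adds at most a constant multiple of $Q_j$ to $P_jT$.

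Conversely, let (1.1) hold for a kernel with $T(x,\mathcal Y)\le1$. This includes the case of selection. Put $H=\{\Lambda_i'\in U\}$. Under the measure $P_i(dx)T(x,dy)$, the event $\{y\in H\}$ has mass at least $Q_i(H)/C$. For $j\ne i$, the part of this event on which $c\,(p_i/p_j)(x)<(q_i/q_j)(y)$ has mass at most
$$\frac1c\int_H\frac{q_i}{q_j}\,d(P_jT)\le\frac Cc\,Q_i(H).$$
Take $c=2kC^2$ and remove these $k-1$ parts. Mass at least $Q_i(H)/(2C)$ remains, and there $c\Lambda_i(x)\ge\Lambda_i'(y)\in U$. Hence $Q_i(H)\le2C\,P_i(c\Lambda_i\in U)$. ∎

The next lemma supplies losses with prescribed gain functions.

**Lemma 2.6.** Fix $i$, nonempty open increasing sets $U_n\subset(0,\infty)^{k-1}$, and numbers $g_n>0$. Let $K_0$ consist of the vectors
$$a_i=-g_n,\qquad a_j=g_n\lambda_j\ \ (j\ne i),\qquad\text{where } n\ge1,\ \lambda\in U_n .$$
Then $\overline{K_0}$ has gain functions $G_i=\sup_ng_n1_{U_n}$ and $G_j=0$ for $j\ne i$.

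**Proof.** The inequalities in Definition 1.6 are strict, so a set and its closure have the same gain functions. The displayed vector counts towards $G_i(\lambda')$ exactly when $\lambda_j<\lambda_j'$ for all $j\ne i$. Since $U_n$ is open and increasing, such a $\lambda\in U_n$ exists exactly when $\lambda'\in U_n$. No vector of $K_0$ has a negative coordinate other than the $i$th. ∎

We can now prove the main theorem.

**Theorem 2.7.** For two experiments $\mathcal E$ and $\mathcal F$ with the same finite set of states, the following are equivalent.

(a) For every loss set $K$, if $(\mathcal E,K)$ is solvable then $(\mathcal F,K)$ is solvable.

(b) For every loss set $K$, if $(\mathcal E,K)$ is solvable then $(\mathcal F,K)$ has at least one admissible rule.

(c) $\mathcal E$ is sufficient for $\mathcal F$ up to bounded factors.

(d) $D(c)$ holds for some $c>0$.

If they fail, there is a $K$ such that $(\mathcal E,K)$ is solvable and $(\mathcal F,K)$ has minimax value $-\infty$.

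**Proof.** Statements (c) and (d) are equivalent by Lemma 2.5. By (1.3) and Theorem 2.3, (d) implies (a), and (a) implies (b). A problem with $V=-\infty$ has no admissible rule. It therefore suffices to construct the stated $K$ when (d) fails.

Since (1.2) weakens as $c$ grows, there is one state $i$ for which it fails for every choice of $c$ and $C$. Use this with $c=n^2$ and $C=4^n$, and divide the resulting set by $n$. We obtain open increasing sets $U_n$ with
$$Q_i(n^{-1}\Lambda_i'\in U_n)>4^nP_i(n\Lambda_i\in U_n).$$
Put $g_n=2^n/Q_i(n^{-1}\Lambda_i'\in U_n)$, and form $K_0$ as in Lemma 2.6.

Choose $r_n>0$ so large that $P_j(np_j/p_i>r_n)\le2^{-n}$ for all $j\ne i$. Let $b^n$ have $i$th coordinate $nr_n$ and all other coordinates $-n$. Let $K$ be the closure of $K_0\cup\{b^1,b^2,\dots\}$. Its gain functions are
$$G_i=\sup_ng_n1_{U_n},\qquad G_j(\lambda)=\sup_n\,n1\{\lambda_i>r_n\}\quad(j\ne i).$$
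For every $c>0$,
$$E_iG_i(c\Lambda_i)\le\sum_{n<c}g_n+\sum_{n\ge c}2^{-n},\qquad E_jG_j(c\Lambda_j)\le\sum_{n<c}n+\sum_{n\ge c}n2^{-n}.$$
So $(\mathcal E,K)$ is solvable.

On the other hand, $E_i'G_i(c\Lambda_i')\ge2^n$ whenever $n\ge1/c$, so this expectation is infinite for every $c>0$. By Lemma 2.2(a), the Bayes envelope of $(\mathcal F,K)$ is $-\infty$ at every prior with $\pi_i>0$. If $\pi_i=0$, the constant rule $b^n$ has Bayes risk $-n$, and the envelope is again $-\infty$. Lemma 2.1(b) gives $V=-\infty$. ∎

We next determine when one lower boundary point under $\mathcal E$ forces solvability under $\mathcal F$.

**Theorem 2.8.** The following are equivalent.

(a) For every loss set $K$, if $\mathrm{LB}(S(\mathcal E,K))\ne\emptyset$ then $(\mathcal F,K)$ is solvable.

(b) $D(c)$ holds for every $c>0$.

**Proof.** Assume (b), and let $S(\mathcal E,K)$ have a lower boundary point. Lemmas 2.1(a) and 2.2(a) give a $c_0>0$ with $E_iG_i(c_0\Lambda_i)<\infty$ for all $i$. For any $t>0$, condition $D(c_0/t)$ and (1.3) give $E_i'G_i(t\Lambda_i')<\infty$. So $(\mathcal F,K)$ is solvable.

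If $D(c)$ fails for some $c$, there are a state $i$ and open increasing sets $U_n$ with
$$Q_i(\Lambda_i'\in U_n)>4^nP_i(c\Lambda_i\in U_n).$$
Take $K=\overline{K_0}$ from Lemma 2.6, with $g_n=2^n/Q_i(\Lambda_i'\in U_n)$. Then $E_i'G_i(\Lambda_i')=\infty$, so $(\mathcal F,K)$ is not solvable.

However, $E_iG_i(c\Lambda_i)\le1$, and $a_j\ge0$ on $K$ for $j\ne i$. By (2.1), every $x\in S(\mathcal E,K)$ satisfies $x_i+c^{-1}\sum_{j\ne i}x_j\ge-1$. This risk set has a lower boundary point by Lemma 2.1(a). ∎

**Example 2.9.** In the exponential slippage problem one observes independent exponential variables $X_1,\dots,X_k$. In state $i$ the mean of $X_i$ is 2 and the other means are 1. Here $p_i/p_j=e^{(X_i-X_j)/2}$.

For $c<1$, the event $X_i>2\log(1/c)$ has $P_i$-probability $c$. Given this event, $c\Lambda_i$ has the original law of $\Lambda_i$, by lack of memory. Hence $D(c)$ holds for every $c$ with $\mathcal F=\mathcal E$. In this model Chaganty's second hypothesis, closedness from below, follows from $\mathrm{LB}(S)\ne\emptyset$ for every loss set.

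The third comparison does not need finitely many states. In Lemma 2.10 and Theorem 2.11 only, we use the following setting, which contains the finite one.

- $\Omega$ is a compact metric space.
- Each of the families $(P_\theta)$ and $(Q_\theta)$ is mutually absolutely continuous, and the probability of each Borel set is continuous in $\theta$.
- A loss set is a nonempty closed subset of $C(\Omega)$.
- A rule must satisfy $\sup_\theta E_\theta|a(\theta)|<\infty$, and $V=\inf_\delta\sup_\theta E_\theta a(\theta)$.

Fix a prior $\pi$ with full support. Let $\mu=\int P_\theta\,\pi(d\theta)$, and write $\pi_x(f)$ for the posterior mean of $f\in C(\Omega)$ under $\mathcal E$. Let $\Psi$ be the convex set of functions
$$\psi(\theta,y)=\sum_l\psi_l(\theta)1_{H_l}(y)\quad\text{such that}\quad\int\psi(\theta,y)\,Q_\theta(dy)=1\ \text{ for all }\theta .$$
Here $(H_l)$ is a finite partition of $\mathcal Y$ into nonempty Borel sets, and $\psi_l\in C(\Omega)$. Each $\psi$ is a menu of bets from which an observer of $\mathcal F$ expects to gain one unit in every state. An observer of $\mathcal E$, who may decline to bet, has optimal expected gain
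$$e(\psi)=\int\max\{0,\max_l\pi_x(\psi_l)\}\,\mu(dx).$$

**Lemma 2.10.** If $\inf_\Psi e>0$, then $\mathcal F$ is obtained from $\mathcal E$ by selection.

**Proof.** Let $\mathcal T$ be the set of finitely additive maps $t$ from the Borel sets of $\mathcal Y$ to the nonnegative elements of $L^\infty(\mu)$ with $t(\mathcal Y)\le1$. It is convex, and it is compact in the product of the weak-star topologies. Put
$$J(t,\psi)=\sum_l\int\pi_x(\psi_l)\,t(H_l)(x)\,\mu(dx)=\sum_l\int\psi_l(\theta)\,E_\theta t(H_l)\,\pi(d\theta).$$
By additivity this does not depend on the partition used to represent $\psi$. It is affine in each variable and continuous in $t$.

Clearly $J(t,\psi)\le e(\psi)$. Equality holds for the kernel that sends $x$ to a fixed point of the cell $H_l$ with the largest $\pi_x(\psi_l)$ when that number is positive, and is zero otherwise. By Theorem 1.7, a single $t$ satisfies $\inf_\psi J(t,\psi)>0$.

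Put $s_\theta=E_\theta t(\mathcal Y)$. The choice $\psi=1$ shows that $t(\mathcal Y)\ne0$. Each $P_\theta$ is equivalent to $\mu$, so every $s_\theta$ is positive. For $f\in C(\Omega)$ and a Borel set $H$, the function $\psi=1+f(\theta)(1_H(y)-Q_\theta(H))$ belongs to $\Psi$, and
$$J(t,\psi)=\int s_\theta\,\pi(d\theta)+\int f(\theta)\big[E_\theta t(H)-s_\theta Q_\theta(H)\big]\,\pi(d\theta).$$
The last integral is linear in $f$ and bounded below, so it is zero. The bracket is continuous and $\pi$ has full support. Hence $E_\theta t(H)=s_\theta Q_\theta(H)$ for all $\theta$ and $H$.

In particular $t(H_n)\downarrow0$ almost everywhere when $H_n\downarrow\emptyset$. Since $\mathcal Y$ is standard Borel, the usual construction of regular conditional distributions gives a kernel $T$ with $T(x,\mathcal Y)\le 1$ and $T(\cdot,H)=t(H)$ almost everywhere. Then $P_\theta T=s_\theta Q_\theta$. ∎

**Theorem 2.11.** In the compact setting above, (a) and (b) are equivalent. If $\Omega$ is finite, they are also equivalent to (c).

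(a) $\mathcal F$ is obtained from $\mathcal E$ by selection.

(b) For every loss set, a finite minimax value under $\mathcal E$ implies a finite minimax value under $\mathcal F$.

(c) For every loss set $K$, $\mathrm{LB}(S(\mathcal E,K))\ne\emptyset$ implies $\mathrm{LB}(S(\mathcal F,K))\ne\emptyset$.

**Proof.** Assume (a), and fix $a^0\in K$. Given a rule for $\mathcal F$ with risk $x(\theta)$, apply it to the output of $T$, and take $a^0$ on rejection. This is a rule for $\mathcal E$ with risk
$$s_\theta x(\theta)+(1-s_\theta)a^0(\theta). \tag{2.4}$$
The function $s_\theta=P_\theta T(\mathcal Y)$ is continuous and positive, hence bounded away from zero. So minimax value $-\infty$ under $\mathcal F$ implies the same under $\mathcal E$, which is (b).

Now let $\Omega$ be finite, and let a positive prior $(w_i)$ have finite Bayes envelope under $\mathcal E$. By (2.4), the prior proportional to $(w_is_i)$ has finite envelope under $\mathcal F$. Lemma 2.1(a) gives (c).

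If (a) fails, Lemma 2.10 gives $\psi^n\in\Psi$ with $e(\psi^n)\le4^{-n}$. Let $K$ be the closure of the set of all functions $-2^n\psi^n_l$. Under $\mathcal F$, the rule $y\mapsto-2^n\psi^n(\cdot,y)$ has constant risk $-2^n$, so $V=-\infty$. Under $\mathcal E$, the Bayes risk for $\pi$ of any rule is at least
$$\int\inf_{a\in K}\pi_x(a)\,\mu(dx)\ge-\sum_n2^ne(\psi^n)\ge-1 .$$
Thus (b) fails. For finite $\Omega$, (c) also fails, by Lemma 2.1. ∎

**Example 2.12.** Let $k=2$, and let each experiment be one Bernoulli trial with success probabilities in $(0,1)$. Each is sufficient for the other up to bounded factors.

Selection requires each vector $(s_1Q_1\{y\},s_2Q_2\{y\})$ to lie in the cone spanned by the vectors $(P_1\{x\},P_2\{x\})$. This is also enough, since the bound on $T$ can be met by scaling $s$ down. It can be arranged exactly when a translate of the range of $\log(q_1/q_2)$ lies between the two values of $\log(p_1/p_2)$. So Chaganty's condition passes from $\mathcal E$ to $\mathcal F$ for every loss exactly when the absolute log odds ratio of $\mathcal F$ is at most that of $\mathcal E$.

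## 3. Applications.

We return to finite $\Omega$. Hansen and Torgersen (1974) showed that Blackwell's order for linear normal models with known variance is an inequality between quadratic forms. For finitely many means, our orders are given by such an inequality restricted to the contrasts that set one state against the rest.

**Theorem 3.1.** Let $P_i=N(u_i,I)$ and $Q_i=N(v_i,I)$, in Euclidean spaces of possibly different dimensions. The conditions of Theorem 2.7 hold if and only if
$$\Big|v_i-\sum_{j\ne i}b_jv_j\Big|\le\Big|u_i-\sum_{j\ne i}b_ju_j\Big| \tag{3.1}$$
for every $i$ and every probability vector $(b_j)_{j\ne i}$. The conditions of Theorem 2.8 hold if and only if all these inequalities are strict.

**Proof.** Fix $i$. Let $\Gamma$ be the matrix with rows $u_i-u_j$, $j\ne i$, and put $\alpha_j=|u_i-u_j|^2/2$. Define $\Gamma'$ and $\alpha'$ in the same way from the $v_j$. In state $i$,
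$$\log\Lambda_i=\Gamma Z+\alpha,\qquad\log\Lambda_i'=\Gamma'Z'+\alpha',$$
where $Z$ and $Z'$ are standard normal. Inequality (3.1) reads $|\Gamma'^tb|\le|\Gamma^tb|$.

If $D(c)$ holds, apply (1.3) to $\varphi(\lambda)=\prod_j\lambda_j^{sb_j}$ with $s>0$. This gives
$$\tfrac12s^2|\Gamma'^tb|^2+s\,b\cdot\alpha'\le\log C+s\log c+\tfrac12s^2|\Gamma^tb|^2+s\,b\cdot\alpha .$$
Letting $s\to\infty$ proves (3.1). Equality in (3.1) forces $\log c\ge b\cdot(\alpha'-\alpha)$, which fails for small $c$. Both conditions are therefore necessary.

Now suppose that $|\Gamma'^tb|\le\rho|\Gamma^tb|$ for all $b$, where $\rho\le1$. For any $z'$, Theorem 1.7 gives
$$\max_{|z|\le\rho|z'|}\ \min_b\ b\cdot(\Gamma z-\Gamma'z')=\min_b\big(\rho|z'||\Gamma^tb|-b\cdot\Gamma'z'\big)\ge0. \tag{3.2}$$
Let $U$ be open and increasing with $Q_i(\Lambda_i'\in U)>0$, and put
$$r=\inf\{|z'|:\exp(\Gamma'z'+\alpha')\in U\}.$$
By (3.2) there is a $z$ with $|z|\le\rho(r+1)$ and $\exp(\Gamma z+\alpha')\in U$. Since $\exp\{\frac12((|Z'|-1)^+)^2\}$ has a finite mean $C_1$,
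$$Q_i(\Lambda_i'\in U)\le\Pr(|Z'|\ge r)\le C_1\exp\{-\tfrac12((r-1)^+)^2\}.$$

To prove $D(c)$, it suffices to show that $\{w:c\exp(\Gamma w+\alpha)\in U\}$ contains a unit ball whose center has norm at most $\max(r-2,r_0)$, with $r_0$ independent of $U$. Indeed, the normal probability of such a ball is at least a fixed positive multiple of the last exponential.

*Case 1: (3.1) holds.* Take $\rho=1$, and obtain the center by moving $z$ towards the origin through the distance $\min(3,|z|)$. Its norm is at most $(r-2)^+$. Every point of the ball is within 4 of $z$. So the ball lies in the required set as soon as $\log c\ge\max_j(4|u_i-u_j|+\alpha_j')$.

*Case 2: (3.1) is always strict.* By compactness we may take $\rho<1$, and $\min_b|\Gamma^tb|>0$. The minimax argument in (3.2) then gives a vector $h$ with all coordinates of $\Gamma h$ at least 1. Given any $c>0$, use the center $z+sh$, where
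$$s=|\log c|+\max_j(|u_i-u_j|+\alpha_j').$$
The ball lies in the required set. Its center has norm at most $\rho(r+1)+s|h|$, which is at most $\max(r-2,r_0)$ for a suitable $r_0$. ∎

**Example 3.2.** Taking $n$ observations multiplies the distances in (3.1) by $\sqrt n$. Hence, if the means are not all equal, for each $n$ some loss is solvable with $n$ observations and has no admissible rule with $n+1$. If no mean lies in the convex hull of the others, one lower boundary point with $n+1$ observations makes the problem with $n$ observations solvable.

By Theorems 2.8 and 2.11, strict inequality in (3.1) also produces an exact rejection sampler. Thus any given normal location experiment with $k$ states, in any dimension, is obtained by selection from one bivariate normal observation whose $k$ means are equally spaced on a sufficiently large circle.

Finally we let the statistician choose the sample size. Independent observations from $\mathcal E$ are available at cost $\gamma>0$ each. A *sequential rule* is a Markov kernel from $\mathcal X^\infty$ to $\{0,1,\dots\}\times K$, giving a sample size $N$ and an action $a$. The probability of $\{N=n,\ a\in H\}$ may depend only on the first $n$ observations, up to null sets. We require $E_i(N+|a_i|)<\infty$, and the risk is $E_i(a_i+\gamma N)$.

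Wald and Wolfowitz (1950) treat Bayes solutions for bounded losses. Li and Liu (2026) obtain the first-order expected sample size needed to reproduce a given experiment sequentially. The next theorem concerns the existence of solutions when the loss has no lower bound. The stopping rule in its proof is a variant of the test of Armitage (1950).

**Theorem 3.3.** Suppose that $0<I_{ij}=E_i\log(p_i/p_j)<\infty$ for all $i\ne j$. Put
$$\gamma_*=\max_i\ \limsup_{t\to\infty}\ \frac1t\,G_i\big((e^{tI_{ij}})_{j\ne i}\big).$$
If $\gamma>\gamma_*$, the sequential problem is solvable, and the conclusions of Theorem 2.3 on admissible, Bayes and minimax rules hold. If $\gamma<\gamma_*$, its risk set has no lower boundary point and no positive prior has a Bayes rule.

**Proof.** For a fixed state $i$, write the likelihood ratio of $i$ to $j$ after $n$ observations as $\exp(I_{ij}L_j(n))$. In state $i$, $L_j$ is a random walk whose steps $\xi_{jr}$ have mean one.

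*Case 1: $\gamma>\gamma_*$.* Choose $\gamma_*<\kappa<\kappa'<\gamma$. By monotonicity, $G_i((e^{tI_{ij}})_j)-\kappa t$ is bounded above for $t\ge0$. For each $c>0$, (2.2) therefore gives a constant $C_c$ with
$$a_i^-\le C_c+\kappa\max_{j\ne i}L_j(N)^++\frac1c\sum_{j\ne i}a_j^+e^{-I_{ij}L_j(N)}. \tag{3.3}$$
For $h>0$ put $W_j=\sup_{n\ge0}\sum_{r\le n}(\kappa\min(\xi_{jr},h)-\kappa')$. The summands are bounded above and have negative mean, so $W_j$ has an exponential tail. Also
$$\kappa\max_{j\ne i}L_j(N)^+\le\kappa'N+\sum_{j\ne i}W_j+\kappa\sum_{j\ne i}\sum_{r\le N}(\xi_{jr}-h)^+. \tag{3.4}$$

By Wald's identity, the inner sum in (3.4) has mean $E_i(\xi_{j1}-h)^+\,E_iN$. By change of measure, the $j$th term of the sum in (3.3) has mean $E_ja_j^+$. Put
$$g_i=(a_i^--\kappa'N)^+,\qquad A=\sum_jE_j\big[a_j^++(\gamma-\kappa')N\big].$$
Given $\varepsilon>0$, take $c$ and $h$ large. We obtain an integrable variable $W=C_c+\sum_j W_j$, not depending on the rule, such that
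$$E_i(g_i-m)^+\le E_i(W-m)^++\varepsilon A\qquad(m\ge0). \tag{3.5}$$

The total loss satisfies $a_i+\gamma N\ge a_i^++(\gamma-\kappa')N-g_i$. Consider a sequence of rules whose Bayes risks for a positive prior are bounded above. As in Theorem 2.3, with (3.5) in place of (2.1), $A$ is bounded and $g_i$ is uniformly integrable in state $i$. Hence $(a_i+\gamma N)^-$ is uniformly integrable and $E_i(N+|a_i|)$ is bounded.

Thus $N$ is tight in every state. The laws of the first $n$ observations are mutually absolutely continuous, so splitting on $\{N\le n\}$ shows that each $a_j$ is also tight in every state. Apply Theorem 1.9 under the average of the laws $P_i^\infty$. The limit kernel is sequential, because the functions of the first $n$ observations form a weak-star closed subspace of $L^\infty$.

As before, weak convergence and uniform integrability show that the limit is a rule whose risks are at most the lower limits of the risks. This is property $(*)$, from which the conclusions of Theorem 2.3 were derived.

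*Case 2: $\gamma<\gamma_*$.* There are a state $i$, a number $\kappa>\gamma$, and arbitrarily large $t$ for which some action $a$ satisfies
$$g=-a_i>\kappa t,\qquad a_j<ge^{tI_{ij}}\quad(j\ne i).$$
Fix $a^0\in K$ and $b>0$. Stop and take $a$ as soon as $I_{ij}L_j(n)\ge tI_{ij}+b$ for all $j\ne i$. Stop and take $a^0$ if, before that, $I_{ij}L_j(n)\le-b$ for some $j$.

In state $j\ne i$, $N$ is at most the time at which $I_{ij}L_j$ first falls to $-b$ or below. That time has a finite mean independent of $t$. The action $a$ is taken with probability at most $e^{-tI_{ij}-b}$. The risk is therefore at most $ge^{-b}+O(1)$ as $t\to\infty$.

In state $i$, the maximal inequality for likelihood ratios shows that $a^0$ is taken with probability at most $ke^{-b}$. Moreover $E_iN\le t+o(t)$. To see this, note that $m^{-1}E_i\min_jL_j(m)\to1$ by the law of large numbers in $L^1$. At multiples of $m$, $\min_jL_j$ is at least the sum, over the blocks of length $m$, of the smallest of the $k-1$ block increments. Apply the elementary renewal theorem (Gut (2009)) to this sum of independent terms, and then let $m\to\infty$.

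For a positive prior $\pi$, the Bayes risk is consequently at most
$$-g\big[\pi_i(1-ke^{-b}-\gamma/\kappa-o(1))-e^{-b}\big]+O(1).$$
Fix $b$ so large that the bracket has a positive limit, and let $t\to\infty$. Then $B(\pi)=-\infty$. So $\pi$ has no Bayes rule, and Lemma 2.1(a) gives $\mathrm{LB}(S)=\emptyset$. ∎

For the loss of Example 2.4 the critical cost is $\gamma_*=\max(I_{12},I_{21})$. The theorem makes no assertion at $\gamma=\gamma_*$.
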